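# The Second Term of the Minimax Bahadur Risk in Lipschitz Regression with Singular Errors

Claude

*Autonomous unpublished manuscript*

*Mathematics Subject Classification.* 62G08; Secondary 62G20, 60F10.

*Key words and phrases.* Nonparametric regression, Bahadur risk, Chernoff function, unbounded density, second-order asymptotics.

**Abstract**

We determine how accurate the Korostelev–Spokoiny formula for the minimax error probability in Lipschitz regression is, for known positive error densities with regular tails. If the density is smooth apart from a pole of order $\lambda\in(0,1)$, the formula is too small by a factor $\exp\{\Theta(n^{\lambda\max(\alpha,1-\alpha)})\}$, where $\alpha$ is the optimal Chernoff parameter. No two-point bound detects this factor. If the log-density is locally bounded and the squared Hellinger distance between shifts has exact power order $\kappa$, the factor is $\exp\{\Theta(n^{1-\kappa})\}$ for $\kappa<1$ and at most polynomial for $\kappa\ge1$.

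## 1 Introduction

Suppose that we observe

$$Y_i=f(i/n)+\xi_i,\qquad i\in\mathbb Z. \tag{1}$$

Here $f$ lies in the class $\Sigma(L)$ of $L$-Lipschitz functions on the line, and the $\xi_i$ are independent with a known density $p$. For a fixed $c>0$, the minimax error probability and the minimax Bahadur risk are

$$R_n(c)=\inf_{\hat f_n}\sup_{f\in\Sigma(L)}P_f\big(|\hat f_n-f(0)|>c\big),\qquad \beta_n(c)=\frac1n\log R_n(c). \tag{2}$$

Write $H=-\log p$ and $p_a(x)=p(x-a)$. For $h\ge0$ and $0\le s\le1$ put

$$\phi_s(h)=-\log\int p_h^s\,p^{1-s},\qquad \Phi(s)=\frac1L\int_0^{2c}\phi_s(h)\,dh .$$

For strictly convex, continuously differentiable $H$ with $H'/H\to0$ at infinity, Korostelev and Spokoiny (1995) proved that

$$\lim_{n\to\infty}\beta_n(c)=\beta(c):=-\max_{0\le s\le1}\Phi(s). \tag{3}$$

Their function $G(\theta,s)$ is $-\phi_s(2\theta)$. The limit is the Chernoff exponent for one pair of regression functions whose difference is a triangle.

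For two simple hypotheses, the Chernoff exponent typically gives the error probability up to a power of $n$ (Bahadur and Rao, 1960). We ask how far (3) can be sharpened in this direction, that is, how large the remainder

$$\Delta_n=\log R_n(c)-n\beta(c)$$

is. We do not assume that $H$ is convex.

**Assumption 1.** *The density $p$ is positive, and $\int p^\gamma<\infty$ for some $\gamma\in(0,1)$. The function $H$ is continuously differentiable for large $|x|$, and $H(x)\to\infty$, $H'(x)/H(x)\to0$ as $|x|\to\infty$.*

Then $\Phi$ is strictly concave and vanishes at $0$ and $1$. Denote its maximum point by $\alpha=\alpha(c)\in(0,1)$. Put $\chi(u)=\int(\sqrt{p_u}-\sqrt p)^2$.

**Assumption 2.** *One of the following holds.*

**(P)** *$H$ is continuously differentiable off the origin, and for some $\lambda\in(0,1)$*

$$H(x)=\lambda\log|x|+O(1),\qquad H'(x)=O(1/|x|)\qquad\text{as }x\to0.$$

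*In this case put $\kappa=1-\lambda$ and $\nu=1-\lambda\max(\alpha,1-\alpha)$.*

**(B)** *$H$ is bounded on bounded sets, and $\chi(u)\asymp|u|^\kappa$ as $u\to0$ for some $\kappa\in(0,2]$. In this case put $\nu=\kappa$.*

Our main result is that under Assumptions 1 and 2, for all large $n$,

$$k\,n^{1-\nu}\le\Delta_n\le C\,n^{1-\nu}\quad\text{if }\nu<1,\qquad\qquad |\Delta_n|\le C\log n\quad\text{if }\nu\ge1, \tag{4}$$

where $k,C>0$ depend only on $p$, $L$ and $c$.

Thus (3) remains true under these assumptions, and it gives $R_n(c)$ up to a power of $n$ if and only if $\nu\ge1$. The densities of Korostelev and Spokoiny, with their tail condition imposed at both ends, satisfy (B) with $\nu=2$. A density satisfying (P) always has $\nu<1$. We do not determine whether $\Delta_n/n^{1-\nu}$ converges.

**Example 1.** Let $p(x)\propto|x|^{-\lambda}e^{-|x|}$, the two-sided gamma density. By symmetry $\alpha=1/2$, so $\Delta_n\asymp n^{\lambda/2}$ for every $c$.

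**Example 2.** Replace $e^{-|x|}$ in Example 1 by $e^{-bx}$ for $x>0$, where $b>1$. As $h\to0$, the ratio $\phi_s(h)/h^{1-\lambda}$ converges to a multiple of

$$\int\Big[s|y-1|^{-\lambda}+(1-s)|y|^{-\lambda}-|y-1|^{-\lambda s}|y|^{-\lambda(1-s)}\Big]dy,$$

which is strictly concave in $s$ and symmetric about $1/2$. As $h\to\infty$, we have $\phi_s(h)/h\to\min(s,(1-s)b)$. So the continuous function $\alpha(c)$ tends to $1/2$ at zero and to $b/(1+b)$ at infinity. For this single density, the power of $n$ in (4) takes every value in $(\lambda/2,\lambda b/(1+b))$ as $c$ varies.

**Example 3.** Let $p(x)\propto e^{-x^2/2}(2+\sin|x|^{-b})$ with $b>0$. The order of $\chi(u)$ comes from the region $|x|\asymp|u|^{1/(1+b)}$, where a shift by $u$ changes the phase by a constant. Hence (B) holds with $\kappa=1/(1+b)$, and $\beta_n(c)-\beta(c)\asymp n^{-1/(1+b)}$. No power rate in (3) is therefore valid for all densities within a factor 3 of the normal one.

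The extra term has the following origin. Delaying the descent of the triangle by one design point costs a bounded factor in probability. The delay leaves room to shift a whole stretch of the triangle by a fraction of $L/n$. Under the tilted law that governs the error event, such a shift becomes visible after about $n^\nu$ observations. This gives about $n^{1-\nu}$ independent choices, and their entropy exceeds their cost. Tilting turns a pole of order $\lambda$ into poles of orders $\lambda\alpha$ and $\lambda(1-\alpha)$, which is how $\alpha$ enters the exponent.

The earlier results on (2) known to us concern the first term. Korostelev (1996) treated Gaussian errors, Korostelev and Leonov (1996) constructed efficient estimators for Lipschitz and Hölder classes, and Puhalskii and Spokoiny (1998) gave a general theory of large-deviation efficiency. In the location model, Ibragimov and Khasminskii (1976) found limit laws of estimators for unbounded densities, and Hayashi (2006) studied first-order large-deviation bounds for non-regular densities. Compton and Valiant (2025) showed that the two-point bound for location can be unattainable, using densities that change with $n$. In (4) the density is fixed, the two-point exponent is correct, and the order of what it misses is found exactly.

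The lower bounds in (4) are proved in Section 2. Section 3 constructs an estimator that attains the upper bounds. Section 4 contains the proofs of two lemmas.

## 2 Lower Bounds

Assumptions 1 and 2 are in force from now on, and $n$ is large. The letters $k$ and $C$ denote positive constants that do not depend on $n$ and may change from line to line. Replacing $p(x)$ by $p(-x)$ preserves $R_n(c)$ and exchanges $s$ and $1-s$, so we assume that $\alpha\ge1/2$.

Put $\ell=L/n$, $f_i=f(i/n)$ and $\phi=\phi_\alpha$, and set $\phi_s(h)=0$ for $h<0$. Let

$$\pi_{s,h}=e^{\phi_s(h)}p_h^s\,p^{1-s},\qquad X_h=\log(p_h/p),\qquad W(\rho,\theta)=\rho^\nu(\rho\vee\theta)^{\kappa-\nu},$$

with $W(0,\theta)=0$. Since $\kappa\le\nu\le2$, the function $W$ is nondecreasing in $\rho\ge0$ and nonincreasing in $\theta\in\mathbb R$. Also $W(\rho,\theta)\le\rho^\kappa$, and $W(t\rho,\theta)\le t^2W(\rho,\theta)$ for $t\ge1$.

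**Lemma 1.** *Fix $A\ge c$. The following hold uniformly in $0<h\le A$, $|u|\le h/4$ and $0\le s\le1$.*

(a) *$\int|X_h|^3\pi_{s,h}\le C$. If $h\ge c$, the variance of $X_h$ under $\pi_{s,h}$ is at least $k$.*

(b) *$0\le\phi_s(h)\le Ch^\kappa$, and $\phi(x)\ge kh^\kappa$ for all $x\ge h$.*

(c) *$|\phi_s(h+u)+\phi_s(h-u)-2\phi_s(h)|\le CW(|u|,h)$. In case (P), moreover, $|\phi_s(h+u)-\phi_s(h)|\le C|u|h^{-\lambda}$.*

(d) *We have*

$$\log\int p_{h+u}\Big(\frac p{p_h}\Big)^{1-\alpha}\le-\phi(h)-\frac{\phi(h+u)-\phi(h)}{\alpha}+CW(|u|,h),$$

$$\log\int p_{-u}\Big(\frac{p_h}p\Big)^{\alpha}\le-\phi(h)-\frac{\phi(h+u)-\phi(h)}{1-\alpha}+CW(|u|,h).$$

(e) *If $h\ge c$, then $\int\sqrt{\pi_{\alpha,h}\,\pi_{\alpha,h+u}}\le\exp(-k|u|^\nu)$.*

Let $\tilde\phi_s(h)$ be the average of $\phi_s$ over $[h-\ell,h+\ell]$, and write $\tilde\phi=\tilde\phi_\alpha$. Using (c) for $h\ge4\ell$ and (b) for $h<4\ell$, we obtain

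$$|\tilde\phi_s(h)-\phi_s(h)|\le CW(\ell,h),\qquad h\le A. \tag{5}$$

Our hypotheses will have the following form. Let $N=\lfloor c/\ell\rfloor+1$. Take a sequence $y_0=N,y_1,y_2,\dots$ with $0\le y_i-y_{i+1}\le1$ and $y_i=0$ for $i\ge2N$. Put

$$g(t)=L|t|,\qquad h_i=2\ell y_{|i|},\qquad f_i=g_i+h_i,$$

and interpolate $f$ linearly. Then $f,g\in\Sigma(L)$ and $f(0)-g(0)=2\ell N>2c$.

Let $P=\prod p_{h_i}$ and $Q=\prod p$ be the densities of $(Y_i-g_i)_{|i|\le2N}$ under $f$ and $g$. If $\bar P$ is any mixture of such densities $P$, the reduction of estimation to testing gives

$$R_n(c)\ge\tfrac12\int\min(\bar P,Q). \tag{6}$$

Put $\Lambda=\log(P/Q)$, $\psi(s)=-\sum_i\phi_s(h_i)$ and $\Pi_s=e^{-\psi(s)}P^sQ^{1-s}$. Under $\Pi_s$, the variable $\Lambda$ is a sum of independent terms, with mean $\psi'(s)$ and variance $\psi''(s)$. By Lemma 1(a), $\psi''\asymp n$ and the third absolute moments sum to $O(n)$. The Berry–Esseen inequality therefore gives a constant $C_0$ such that

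$$\Pi_s\big(|\Lambda-\psi'(s)|\le C_0\big)\ge n^{-1/2},\qquad0<s<1. \tag{7}$$

We first record what one pair of functions can give.

**Proposition 1.** (i) *If $\nu\ge1$, then $R_n(c)\ge kn^{-1/2}e^{n\beta(c)}$.*

(ii) *In case (P), any $f,g\in\Sigma(L)$ with $f(0)-g(0)>2c$ can be tested against each other with both error probabilities at most $Ce^{n\beta(c)}$.*

**Proof.** (i) Take $y_i=(N-i)_+$. Here $\kappa=\nu\ge1$, so (5) gives $\psi(s)\ge-n\Phi(s)-C\ge n\beta(c)-C$. Choose $s$ with $\psi'(s)=0$. By (7),

$$\int\min(P,Q)=e^{\psi(s)}\int\min\big(e^{(1-s)\Lambda},e^{-s\Lambda}\big)\,\Pi_s\ge e^{\psi(s)-C_0}n^{-1/2}.$$

(ii) Put $h_i=f_i-g_i$. The likelihood ratio test based on a finite set of indices with $h_i>0$ has errors at most $\exp(-\sum\phi(h_i))$, the sum being over that set. If $h_i>\ell$ for all $i\ge1$, the sum can be made arbitrarily large by Lemma 1(b).

Otherwise the intervals $[h_i-\ell,h_i+\ell]$, $i\ge1$, cover $[0,2c-\ell]$. A minimal subcover contains no point more than twice, and $\phi$ has bounded variation on $(-\infty,3c]$ by Lemma 1(c). Hence

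$$\sum_{i\ge1}\phi(h_i)\ge\frac1{2\ell}\int_0^{2c}\phi-C.$$

The same argument applies to $i\le-1$. ∎

**Remark.** In case (P), a prior with $m$ atoms has Bayes risk at most $Cme^{n\beta(c)}$. To see this, test all pairs of atoms whose values at zero differ by more than $2c$, and take the midrange of the values of the undefeated atoms. So any prior that yields the next theorem in case (P) needs at least $C^{-1}\exp(kn^{1-\nu})$ atoms.

**Theorem 1.** *If Assumptions 1 and 2 hold with $\nu<1$, then $\Delta_n\ge kn^{1-\nu}$ for all large $n$.*

Like Korostelev and Spokoiny, we change to a tilted measure, but we use a mixture of tilted measures. Controlling a mixture through the mean Hellinger affinity of its components is a device from information theory; see Haussler and Opper (1997).

**Proof.** *Step 1: the prior.* Let $K\ge1$ be a constant, to be chosen in Step 2. Put $m=\lceil Kn^\nu\rceil$ and $B=\lceil N/m\rceil$. Let $j_b=N-bm$ for $0\le b<B$, and $j_B=0$.

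Let $U=(U_1,\dots,U_B)$ be uniform on $[0,1]^B$. The sequence $y$ consists of $B$ blocks followed by zeros. The $b$th block is

$$j_{b-1},\quad j_{b-1}-U_b,\quad j_{b-1}-1-U_b,\quad\dots,\quad j_b+1-U_b .$$

This sequence has the required form. Write $P_U$, $\Lambda_U$, $\psi_U$, $\Pi_{s,U}$ for the corresponding objects, and put $\Pi_U=\Pi_{\alpha,U}$.

The expected sum of $\phi(2\ell y_i)$ over the random terms of block $b$ is exactly $\int_{j_b}^{j_{b-1}}\phi(2\ell y)\,dy$. Each block has one further term, and its contribution is bounded. Thus

$$E\,\psi_U(\alpha)\ge n\beta(c)-C_1B, \tag{8}$$

where $C_1$ does not depend on $K$.

We also need a bound for each $U$. The intervals $[h_i-\ell,h_i+\ell]$ belonging to the random terms of block $b$ tile an interval whose ends are within $\ell$ of $2\ell j_b$ and $2\ell j_{b-1}$. By (5), and since $\kappa-\nu>-1$,

$$|\psi_U(s)+n\Phi(s)|\le CB+C\ell^\kappa\sum_{t=1}^Nt^{\kappa-\nu}\le Cn^{1-\nu} \tag{9}$$

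for all $U$ and $s$.

*Step 2: the tilted laws are far apart.* Put $M=(C_1+5)/(1-\alpha)$, and let $U'$ be an independent copy of $U$. At least $B/3$ full blocks satisfy $2\ell j_b\ge c$. By Lemma 1(e), each of them contributes to $\int\sqrt{\Pi_U\Pi_{U'}}$ a factor at most $\exp(-kK|U_b-U_b'|^\nu)$, where $k$ does not depend on $K$. The other coordinates contribute factors at most one.

The expectation of $\exp(-kK|U_b-U_b'|^\nu)$ tends to zero as $K\to\infty$. We fix $K$ so large that

$$E\int\sqrt{\Pi_U\Pi_{U'}}\le e^{-(M+2)B}. \tag{10}$$

From now on $B\asymp n^{1-\nu}$.

*Step 3: the likelihood ratio.* Put $x_n=n^{1-2\nu/3}$, so that $B=o(x_n)$ and $x_n^2/n=o(B)$. By Lemma 1(a), the third derivative of $\psi_U+n\Phi$ is $O(n)$. Take a central difference at $\alpha$ with step $n^{-\nu/3}$. Together with (9) and $\Phi'(\alpha)=0$, it gives $|\psi_U'(\alpha)|\le Cx_n$.

Since $\psi_U''\ge kn$, there is an $s=s(U)$ with $\psi_U'(s)=MB$ and $|s-\alpha|\le Cx_n/n$. On the set where $|\Lambda_U-MB|\le C_0$,

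$$\log(\Pi_U/\Pi_{s,U})=(\alpha-s)\Lambda_U-\psi_U(\alpha)+\psi_U(s)=O(x_n^2/n).$$

By (7), this set has $\Pi_U$-probability at least $e^{-o(B)}$, uniformly in $U$.

*Step 4: change of measure.* Let $\mathbb P$ be the law under which $U$ is uniform and the data have density $\Pi_U$ given $U$. Put $\bar P=EP_U$ and $\bar\Pi=E\Pi_U$. Consider the events

$$\mathcal E_1=\{\psi_U(\alpha)\ge n\beta(c)-(C_1+1)B,\ \ |\Lambda_U-MB|\le B\},$$

$$\mathcal E_2=\{\bar P/\bar\Pi\ge e^{-B}P_U/\Pi_U\},\qquad\mathcal E_3=\{\Pi_U/\bar\Pi\ge e^{MB}\}.$$

The variable $-\psi_U(\alpha)$ is nonnegative. By (8) and Markov's inequality, the first condition in $\mathcal E_1$ has probability at least

$$\frac{B}{n|\beta(c)|+(C_1+1)B}\ge\frac1n.$$

With Step 3 this gives $\mathbb P(\mathcal E_1)\ge e^{-o(B)}$.

The variable $P_U\bar\Pi/(\Pi_U\bar P)$ has mean one, so $\mathbb P(\mathcal E_2^c)\le e^{-B}$. By the Cauchy–Schwarz inequality and (10),

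$$\mathbb E\sqrt{\bar\Pi/\Pi_U}=\int\sqrt{\bar\Pi}\;E\sqrt{\Pi_U}\le\Big(\int\big(E\sqrt{\Pi_U}\big)^2\Big)^{1/2}\le e^{-(M+2)B/2},$$

so $\mathbb P(\mathcal E_3^c)\le e^{-B}$. The intersection of the three events therefore has probability at least $e^{-B}$.

On this intersection,

$$\bar P/\bar\Pi\ge e^{-B+\psi_U(\alpha)+(1-\alpha)\Lambda_U},\qquad Q/\bar\Pi\ge e^{MB+\psi_U(\alpha)-\alpha\Lambda_U}.$$

Both exponents are at least $\psi_U(\alpha)+(1-\alpha)MB-2B\ge n\beta(c)+2B$. Hence

$$\int\min(\bar P,Q)=\mathbb E\min\big(\bar P/\bar\Pi,\;Q/\bar\Pi\big)\ge e^{n\beta(c)+B},$$

and (6) completes the proof. ∎

## 3 An Estimator with Remainder of the Optimal Order

We build the estimator from tests between small sets, following Le Cam (1973) and Birgé (1983). To test two small sets we use the likelihood ratio of their closest pair, as Goldenshluger, Juditsky and Nemirovski (2015) do for convex hypotheses. The main work is to choose the sets so that their sizes and their number cost no more than the term in Theorem 1.

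By the *error* of a test we mean the larger of its two maximal error probabilities.

**Lemma 2.** *Fix $A'>0$. Let $I$ be a finite set of indices, and let $\mathcal A,\mathcal B\subset[-A',A']^I$ be sets of regression vectors. Suppose that the $i$th coordinate varies by at most $\rho_i>0$ within each set, and that $f_i-g_i\ge d_i$ for all $f\in\mathcal A$, $g\in\mathcal B$. Then some test between $\mathcal A$ and $\mathcal B$ has error at most*

$$\exp\Big\{-\inf_{\mathcal A\times\mathcal B}\sum_{i\in I}\phi(f_i-g_i)+C\sum_{i\in I}W(\rho_i,d_i)\Big\}.$$

Tests are combined as follows. To test a finite union $\bigcup\mathcal A_r$ against a finite union $\bigcup\mathcal B_t$, accept the first union if some $\mathcal A_r$ wins against every $\mathcal B_t$. The error is at most the sum of the errors of the pairwise tests.

Put $D_n=n^{1-\nu}+\log n$.

**Proposition 2.** *Fix $A\ge c$. Uniformly in $c\le d\le A$, the sets*

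$$\mathcal F=\{f\in\Sigma(L):d\le f(0)\le d+\ell\},\qquad\mathcal G=\{g\in\Sigma(L):-\ell\le g(0)\le0\}$$

*can be tested with error at most $\exp\{-\ell^{-1}\int_0^d\phi+CD_n\}$.*

**Proof.** *Step 1: deviations from the triangle.* For $f\in\mathcal F$ and $g\in\mathcal G$ put

$$u_i=f_i-d+\ell|i|,\qquad v_i=\ell|i|-g_i,\qquad d_i=d-2\ell|i|.$$

Then $h_i:=f_i-g_i=d_i+u_i+v_i$, and $u_0,v_0\in[0,\ell]$. The outward increments $\nabla u_i=u_i-u_{i-\operatorname{sign}i}$ lie in $[0,2\ell]$, and so do the $\nabla v_i$. In particular $h_i\ge d_i$.

Define

$$\theta_*=(\ell\log n)^{1/(1+\kappa)},\qquad\delta_i=\ell\,(d_i\vee\theta_*)^{-\kappa},\qquad\delta_*=\ell\theta_*^{-\kappa}=\theta_*/\log n.$$

The numbers $\delta_i$ are nondecreasing in $|i|$, and $k\ell\le\delta_i\le\delta_*$. In this proof, let $N$ be the largest $i$ with $d_i\ge\theta_*$. Put

$$\|u\|=\sum_{0<|i|\le N}\nabla u_i/\delta_i .$$

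Then $\|u\|\le Cn$. Split $\mathcal F$ into the shells $\mathcal F_j=\{j-1\le\|u\|<j\}$, and split $\mathcal G$ into shells $\mathcal G_{j'}$ in the same way using $v$. There are $O(n^2)$ pairs of shells, so it suffices to prove the bound uniformly for each pair. Fix a pair and put $V=j+j'$.

On this pair,

$$h_{\pm N}+\ell\le w:=\min(2\theta_*+\delta_*V,\;3A).$$

By Lemma 1(b), there is a $C_2\ge1$ such that $\sup_{[0,x]}\phi\le C_2\inf_{[x,\infty)}\phi$ for $0<x\le3A$. We use only the observations with

$$|i|\le N':=N+\lceil C_2w/\ell\rceil.$$

Since $N'=O(n)$, all values $f_i,g_i$ in this window lie in a fixed bounded interval.

Put $\mu_i=W(\delta_i,d_i)$ and $\mu=\sum_{|i|\le N'}\mu_i$. For $|i|\le N$ we have $\mu_i\le\delta_i^\nu d_i^{\kappa-\nu}$, so

$$\sum_{|i|\le N}\mu_i\le C\ell^{\nu-1}\int_{\theta_*}^{2A}\theta^{(1+\kappa)(1-\nu)-1}\,d\theta\le CD_n.$$

There are at most $C(\theta_*+\delta_*V)/\ell$ other indices, and each has $\mu_i\le\delta_*^\kappa$. Since $\delta_*^{1+\kappa}=\ell(\log n)^{-\kappa}$, we get

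$$\mu\le CD_n+CV(\log n)^{-\kappa}. \tag{11}$$

*Step 2: the cost of a deviation.* We claim that on $\mathcal F_j\times\mathcal G_{j'}$,

$$\sum_{|i|\le N'}\phi(h_i)\ge\frac1\ell\int_0^d\phi+kV-C(1+\mu). \tag{12}$$

Put $\Psi(x)=(2\ell)^{-1}\int_0^x\phi$, so that $\tilde\phi(h)=\Psi(h+\ell)-\Psi(h-\ell)$. We first show that

$$\sum_{i=N}^{N'}\tilde\phi(h_i)\ge\Psi(h_N+\ell). \tag{13}$$

Let $x=\min_{N\le i\le N'}h_i-\ell$. Consecutive intervals $[h_i-\ell,h_i+\ell]$ intersect, so those with $N\le i\le N'$ cover $[x,h_N+\ell]$. This proves (13) if $x\le0$.

If $x>0$, these intervals lie in $[x,\infty)$ and have total length at least $2C_2w$. This exceeds the length of $[x,h_N+\ell]$ by at least $C_2x$. The surplus adds at least $C_2x\inf_{[x,\infty)}\phi\ge\int_0^x\phi$ to the sum of the integrals of $\phi$ over the intervals. So (13) holds in this case too.

Rearranging the sum and using (13), we find

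$$\sum_{i=0}^{N'}\tilde\phi(h_i)\ge\Psi(h_0+\ell)+\sum_{i=1}^N\big[\Psi(h_i+\ell)-\Psi(h_{i-1}-\ell)\big].$$

The interval $[h_{i-1}-\ell,h_i+\ell]$ has length $\nabla u_i+\nabla v_i$ and lies to the right of $d_i$. By Lemma 1(b), the $i$th bracket is at least $k(\nabla u_i+\nabla v_i)/\delta_i$.

Add the corresponding inequality for $i\le0$. The term $i=0$, which is counted twice, is bounded. By (5), replacing $\tilde\phi$ by $\phi$ costs at most $C\sum W(\ell,d_i)\le C\mu$. Since $h_0\ge d$ and $\|u\|+\|v\|\ge V-2$, this proves (12).

*Step 3: the number of deviations.* Put $z_i=u_i/\delta_i\ge0$. Then $z_0\le C$, and $\nabla z_i\le\nabla u_i/\delta_i$ by the monotonicity of $\delta_i$. The positive outward increments of $z$ in the window therefore sum to at most

$$V+4\ell(N'-N)/\delta_*\le C(V+\log n).$$

It follows that, on $[-N',N']$, the sequence $z$ is a difference of two nondecreasing sequences with values in $[0,T]$, where $T=C(V+\log n)$.

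We use the following result (van der Vaart and Wellner, 1996, Theorem 2.7.5). For every probability measure on the line and every $\varepsilon>0$, the monotone functions with values in $[0,1]$ can be covered by at most $e^{C/\varepsilon}$ brackets of $L_2$-width at most $\varepsilon$, where $C$ is absolute.

Apply it to both monotone parts of $z$, with the weights $\mu_i/\mu$. This splits $\mathcal F_j$ into at most $e^{2C/\varepsilon}$ cells. Within a cell, $z_i$ varies by at most $t_i$, where $\sum\mu_it_i^2\le4\varepsilon^2T^2\mu$. Hence $f_i$ varies by at most $\rho_i=(1+t_i)\delta_i$, and

$$\sum_{|i|\le N'}W(\rho_i,d_i)\le2\mu+8\varepsilon^2T^2\mu.$$

Split $\mathcal G_{j'}$ in the same way, and take $\varepsilon=(T^2\mu)^{-1/3}$.

*Step 4: the test.* Apply Lemma 2 to each pair of cells, using the larger of the two values of $\rho_i$, and combine the tests. By (12), the error for $\mathcal F_j$ against $\mathcal G_{j'}$ is at most

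$$\exp\Big\{-\frac1\ell\int_0^d\phi-kV+C\big(1+\mu+T^{2/3}\mu^{1/3}\big)\Big\}.$$

By Young's inequality, $CT^{2/3}\mu^{1/3}\le\frac k2(V+\log n)+C'\mu$. By (11), the total coefficient of $V$ in the resulting bound is negative for large $n$. The other terms, apart from the integral, are $O(D_n)$. ∎

**Theorem 2.** *If Assumptions 1 and 2 hold, there is an estimator $f_n^*$, depending on $p$, $L$ and $c$, such that for all large $n$*

$$\sup_{f\in\Sigma(L)}P_f\big(|f_n^*-f(0)|>c\big)\le\exp\big\{n\beta(c)+C(n^{1-\nu}+\log n)\big\}.$$

**Proof.** Fix $A\ge\max(2c,32L|\beta(c)|)$ with $P(|\xi_0|\ge A/4)\le1/4$. Let $\mathcal H_j$, $j\in\mathbb Z$, be the hypothesis that $f(0)\in[j\ell,(j+1)\ell)$. Put $J=\lfloor2c/\ell\rfloor$.

We test $\mathcal H_j$ against $\mathcal H_{j'}$ whenever $j-j'\ge J$. After a constant is subtracted from the data, these hypotheses are contained in $\mathcal F$ and $\mathcal G$ with $d=(j-j'-1)\ell\ge2c-2\ell$.

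If $d\le A$, use Proposition 2. Since $\ell^{-1}\int_0^d\phi\ge-n\beta(c)-C$, the error is at most $e^{n\beta(c)+CD_n}$.

If $d>A$, take a majority vote of the events $\{Y_i>d/2\}$ over $|i|\le d/(4\ell)$. Each vote is correct with probability at least $3/4$. By Hoeffding's inequality, the error is at most $e^{-d/(32\ell)}$.

The indices of any two undefeated hypotheses differ by less than $J$. So the intervals of all undefeated hypotheses lie in one interval of length at most $J\ell\le2c$. Let $f_n^*$ be the midpoint of the smallest such interval, or $0$ if every hypothesis is defeated.

The estimator errs by more than $c$ only if the true hypothesis loses a test. That hypothesis takes part in $O(n)$ tests with $d\le A$. The errors of its other tests sum to at most $Ce^{-A/(32\ell)}\le Ce^{n\beta(c)}$. ∎

Theorems 1 and 2 and Proposition 1(i) together give (4).

## 4 Proof of Lemmas

### 4.1 Proof of Lemma 1

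Call $q$ a *product* if $q=\prod_{j=1}^4p_{a_j}^{t_j}$ with $|a_j|\le2A$, $\sum t_j=1$ and $\sum|t_j|\le3$.

By Assumption 1, $(\log H)'\to0$ at infinity. Hence $\sup_{|a|\le2A}|H'(x-a)|=o(H(x))$. So there is an $x_1>4A$ such that, for $|x|\ge x_1$, for $|a|,|b|\le2A$ and for every product $q$,

$$H\ge1,\qquad|\log(p_a/p_b)|\le|a-b|H,\qquad H^3q\le p^\gamma. \tag{14}$$

All products are bounded below on $[x_1,x_1+1]$. In particular $\phi_s(h)\le C$.

The function $s\mapsto1-e^{-\phi_s(x)}$ is concave. It vanishes at $0$ and $1$, and equals $\chi(x)/2$ at $1/2$. Therefore

$$\min(s,1-s)\,\chi(x)\le1-e^{-\phi_s(x)}\le\chi(x).$$

Also, $\chi$ is continuous, is positive off zero, and tends to $2$ at infinity. Thus (b) follows once we know that $\chi(h)\asymp h^\kappa$ near zero.

**Case (B).** The order of $\chi$ is assumed, so (b) holds. Here $W(|u|,h)=|u|^\kappa$. On any fixed bounded set, all products lie between two positive constants. Together with (14), this gives the moment bound in (a).

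Let $\pi$ be a product normalized to be a density, and let $X=\log(p_a/p_b)$ with $|a|,|b|\le2A$. We show that, uniformly,

$$\operatorname{Var}_\pi X\asymp|a-b|^\kappa. \tag{15}$$

On $[-x_1,x_1]$ we have $X^2\pi\le C(\sqrt{p_a}-\sqrt{p_b})^2$. Outside it, $X^2\pi\le C|a-b|^2p^\gamma$. Hence $E_\pi X^2\le C|a-b|^\kappa$, which gives the upper bound.

For the lower bound put $m=E_\pi X$, so that $m^2\le C|a-b|^\kappa$. The squared $L_2$-distance from $\sqrt{p_a}$ to the line spanned by $\sqrt{p_b}$ is $1-(\int\sqrt{p_ap_b})^2\ge\chi(a-b)/2$. Consequently

$$k|a-b|^\kappa\le\int\big(\sqrt{p_a}-e^{m/2}\sqrt{p_b}\big)^2\le C\int(X-m)^2(p_a+p_b).$$

By (14), a region $|x|>x_2\ge x_1$ contributes at most $C|a-b|^\kappa\int_{|x|>x_2}p^\gamma$ to the right side. For a large fixed $x_2$, this is at most half of the left side. On $[-x_2,x_2]$ we have $p_a+p_b\le C\pi$. This proves (15), and with it the rest of (a).

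For (c), define on $[0,1]^2$

$$F(x,y)=\log\int p_h^{s(1-x)}\,p_{h+u}^{sx}\,p^{(1-s)(1-y)}\,p_u^{(1-s)y}.$$

The second difference in (c) equals $F(1,1)-F(1,0)-F(0,1)+F(0,0)$. The mixed derivative of $F$ is $s(1-s)$ times the covariance of $\log(p_{h+u}/p_h)$ and $\log(p_u/p)$ under a normalized product. By (15), it is $O(|u|^\kappa)$.

For (d) and (e), put

$$Z(t)=\log\int p_{h+u}^t\,p_h^{\alpha-t}\,p^{1-\alpha},\qquad0\le t\le1.$$

Then $Z(0)=-\phi(h)$ and $Z(\alpha)=-\phi(h+u)$, and $Z''\asymp|u|^\kappa$ by (15). Taylor's formula and convexity give

$$Z(1)\le Z(0)+Z'(0)+C|u|^\kappa\le Z(0)+\frac{Z(\alpha)-Z(0)}\alpha+C|u|^\kappa.$$

This is the first inequality in (d). The second follows in the same way from $t\mapsto\log\int p_{-u}^t\,p^{1-\alpha-t}\,p_h^\alpha$. The logarithm of the affinity in (e) is $Z(\alpha/2)-\frac12[Z(0)+Z(\alpha)]\le-k|u|^\kappa$.

**Case (P).** On any fixed bounded set, $p(y)\asymp|y|^{-\lambda}$, and

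$$\big|(p(y-u)/p(y))^s-1\big|\le C|u|/|y|\qquad\text{for }|y|\ge2|u|,\ 0\le s\le1. \tag{16}$$

In the differences of integrals estimated below, the region $|x|>x_1$ contributes $O(|u|)$. This follows from (14) and the inequality $|e^z-1|\le|z|(1+e^z)$.

(a) On $[-x_1,x_1]$ we have $\pi_{s,h}\le C(p+p_h)$ and $|X_h|\le C+\big|\log|x|\big|+\big|\log|x-h|\big|$. Hölder's inequality and (14) give the moment bound. For $h\ge c$, there are intervals of fixed length around $h$ and around $0$ on which $X_h\ge1$ and $X_h\le-1$ respectively. On both of them $\pi_{s,h}\ge k$. This bounds the variance from below.

(c) Write

$$e^{-\phi_s(h+u)}=\int_{x<h/2}p^s(x-h-u)\,p^{1-s}(x)\,dx+\int_{x>h/2-u}p^s(x-h)\,p^{1-s}(x+u)\,dx .$$

Moving the limit $h/2-u$ to $h/2$ changes the sum by $O(|u|h^{-\lambda})$. By (16), setting $u=0$ in the first integrand changes it by at most

$$C|u|+C|u|\int_{x<h/2}|x-h|^{-1-\lambda s}|x|^{-\lambda(1-s)}\,dx\le C|u|h^{-\lambda}.$$

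The second integral is treated in the same way. Since $\phi_s$ is bounded, this proves the first-difference bound. It implies the second-difference bound, because $|u|h^{-\lambda}\le W(|u|,h)$.

(b) Integrating the bound just proved gives $\chi(h)\le2\phi_{1/2}(h)\le Ch^{1-\lambda}$. For a small fixed $\varepsilon>0$ we have $p\ge4p_h$ on $|x|\le\varepsilon h$. Hence $\chi(h)\ge\frac14\int_{|x|\le\varepsilon h}p\ge kh^{1-\lambda}$.

(d) Put $y=x-h$. The first integral in (d) differs from $e^{-\phi(h)}$ by at most

$$\int\Big|\frac{p(y-u)}{p(y)}-1\Big|\,p^\alpha(y)\,p^{1-\alpha}(y+h)\,dy .$$

The region $|y|\le2|u|$ contributes at most

$$Ch^{-\lambda(1-\alpha)}\int_{|y|\le2|u|}\big(|y-u|^{-\lambda}|y|^{\lambda(1-\alpha)}+|y|^{-\lambda\alpha}\big)\,dy\le C|u|^{1-\lambda\alpha}h^{-\lambda(1-\alpha)}=CW(|u|,h).$$

By (16), the region $2|u|<|y|\le h/2$ satisfies the same bound, and the region $|y|>h/2$ contributes $O(|u|h^{-\lambda})$. Together with the first-difference bound in (c), this proves the first inequality in (d).

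For the second inequality, the same computation gives $C|u|^{1-\lambda(1-\alpha)}h^{-\lambda\alpha}$. This is at most $CW(|u|,h)$, because $\alpha\ge1/2$ and $|u|\le h$.

(e) For $h\ge c$ and $|x-h|\le|u|/2$, we have $\pi_{\alpha,h}(x)\ge k|x-h|^{-\lambda\alpha}$ and $\pi_{\alpha,h+u}(x)\le C|u|^{-\lambda\alpha}$. Hence $\pi_{\alpha,h}\ge4\pi_{\alpha,h+u}$ on $|x-h|\le\varepsilon|u|$ for a small fixed $\varepsilon$. It follows that

$$\int\big(\sqrt{\pi_{\alpha,h}}-\sqrt{\pi_{\alpha,h+u}}\big)^2\ge k|u|^{1-\lambda\alpha}=k|u|^\nu,$$

which gives (e). ∎

### 4.2 Proof of Lemma 2

We may assume that $\mathcal A$ and $\mathcal B$ are closed. Let $I'$ be the set of indices $i$ for which $f_i-g_i\ge4\rho_i$ on all of $\mathcal A\times\mathcal B$.

If $i\notin I'$, then $d_i<4\rho_i$, and $f_i-g_i\le6\rho_i$ on all of $\mathcal A\times\mathcal B$. For such $i$, Lemma 1(b) gives

$$\phi(f_i-g_i)\le C\rho_i^\kappa\le CW(\rho_i,d_i).$$

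It therefore suffices to prove the lemma with $I'$ in place of $I$.

Let $(f^*,g^*)$ minimize $S(f,g)=\sum_{i\in I'}\phi(f_i-g_i)$ over $\mathcal A\times\mathcal B$, and let $S^*$ be the minimum. Accept $\mathcal A$ if

$$\Lambda=\sum_{i\in I'}\log\frac{p(Y_i-f_i^*)}{p(Y_i-g_i^*)}>0.$$

For $f\in\mathcal A$, apply the first inequality of Lemma 1(d) with $h=f_i^*-g_i^*$ and $u=f_i-f_i^*$. This is allowed because $|u|\le\rho_i\le h/4$. We obtain

$$\log P_f(\Lambda\le0)\le\log E_f\,e^{-(1-\alpha)\Lambda}\le-S^*-\frac{S(f,g^*)-S^*}\alpha+C\sum_{i\in I'}W(\rho_i,d_i).$$

Since $S(f,g^*)\ge S^*$, this is the required bound. For $g\in\mathcal B$, use $P_g(\Lambda>0)\le E_g\,e^{\alpha\Lambda}$, the second inequality of Lemma 1(d), and $S(f^*,g)\ge S^*$. ∎
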